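# One Hop per Doubling: Tight Bounds for Amortized, Route-Blind Private Traffic Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private tunnel hides a flow by sending a little more or a little less than it has queued. NetShaper does this with noise that does not grow with the number of flows, and its authors propose extending it to multi-node systems. We determine how far such an extension can go in layered networks of depth $h$.

The direct extension fails. Under FIFO or fair queueing, an observer who knows the cross traffic can recover a stream exactly, in a network whose size is logarithmic in the noise level and stream length.

We then consider all shapers that do not see which tunnels a flow will use downstream, and whose overheads are bounded independently of the flows and their load. Backlog counts both delayed and discarded bytes. For long streams, small privacy parameters and a fixed number of intervals per window, a backlog of $2^w$ noise units requires and permits $\Theta(\sqrt{h-w})$ units of padding, until $w$ is within a logarithmic term of $h$. Eliminating padding therefore takes backlog exponential in $h$. If routes are known and every flow stays busy, polynomial backlog suffices on the same networks.

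## 1 Introduction

Encrypted traffic still shows how many bytes are sent and when, which is often enough to identify a video or a web page. A traffic shaper has two ways to hide this pattern. It can add dummy bytes, which we call *padding*, or withhold real bytes, which we call *backlog*.

NetShaper, by Sabzi et al. [1], uses both. In each interval it adds Gaussian noise to the length of a shared queue and sends that many bytes. The noise is calibrated for differential privacy (DP) of one flow, so its cost is amortized over all flows in the tunnel. Their analysis covers one tunnel. Their conclusion says that the strategy extends to multi-node systems and defers the details.

One would expect the extension to follow from composition: a flow that crosses $h$ tunnels is measured $h$ times, so the noise should grow by $\sqrt h$. However, when a tunnel sends less than it holds, one flow's bytes displace those of other flows. The displaced flows then carry information about the first into other tunnels.

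This raises two questions. Does NetShaper remain private when tunnels are connected? If not, what tradeoff between padding and backlog can any amortized shaper achieve?

**Contributions.**

(i) We give a network with $2h$ tunnels and $2h$ known constant-rate flows in which an observer removes NetShaper's noise completely. Under FIFO or fair queueing, privacy requires noise exponential in $h$ (§2.3).

(ii) We prove a lower bound for all amortized shapers that are *route-blind*, meaning that they do not see downstream tunnel choices. Such a shaper may be randomized, centralized and offline. For streams of $n$ windows and parameters as in Assumption 1, its padding $P$ and backlog $Q$ satisfy

$$P+2^{-m}Q=\Omega\left(\frac{\Delta}{\varepsilon}\sqrt{n(h-m)\ln(1/\delta)}\right)\qquad\text{for all }1\le m<h,$$

where $\Delta$ is the neighboring distance. The hard instances have a number of flows at least exponential in $h$ (§3).

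(iii) We give a shaper that meets this bound, up to a constant factor in $P$ for a fixed window length and a factor $n$ in $Q$. It discards the bytes that it withholds (§4.1).

(iv) We show that route-blindness matters. When all flows stay busy, a shaper that knows the routes needs no padding, and a factor $2^h$ in its backlog becomes $\sqrt{2h}$ (§4.2).

## 2 Background, Motivation, and Overview

### 2.1 Networks of Tunnels

Consider an organization that relays traffic through trusted sites $0,1,\dots,h$. *Layer* $\ell$ is a set of parallel tunnels from site $\ell-1$ to site $\ell$. Each flow has a fixed *route*, consisting of one tunnel in each of several consecutive layers.

As in [1], a window consists of $k$ shaping intervals, and byte counts are real numbers. Streams last $n$ windows, or $N=kn$ intervals. We offset the clocks so that bytes sent in interval $t$ of one layer arrive for interval $t$ of the next. Flow $f$ injects $x_f(t)\ge0$ bytes into its first tunnel.

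At a given tunnel in interval $t$, flow $f$ brings $a_f(t)$ bytes and the shaper sends $s_f(t)$ of its bytes. The $r_f(t)$ bytes that are present but unsent are *withheld*, and may be kept or discarded. In either case, with $r_f(0)=0$,

$$|a_f(t)-s_f(t)|\le r_f(t-1)+r_f(t). \tag{1}$$

The shaper adds $D(t)\ge0$ dummy bytes, so the tunnel carries $y(t)=\sum_f s_f(t)+D(t)$.

**Definition 1.** A shaper is *$(P,Q)$-amortized* if $\mathbb E D(t)\le P$ and $\mathbb E\sum_f r_f(t)\le Q$ at every tunnel and interval, for all depth-$h$ networks, flows and inputs.

**Definition 2.** A shaper is *route-blind* if, for every $\ell$, the joint distribution of its actions in layers $1,\dots,\ell$ depends on the routes only through their end sites and the tunnels they use in those layers.

A route-blind shaper may know the network, all past and future inputs, and everything that happened upstream.

Write $[z]_+=\max(z,0)$. A NetShaper tunnel with queue length $L$ draws $z\sim\mathcal N(0,\sigma^2)$ and carries $y=[L+z]_+$ bytes, of which $\min(L,y)$ are payload. It discards bytes that remain unsent after $k$ intervals. This is the mechanism of [1, §3], without the cutoff used in their experiments. With any local queueing rule that ignores onward routes, it is route-blind and $(\sigma,\sigma)$-amortized.

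### 2.2 Threat Model

The adversary knows the routes and sees $y(t)$ on every tunnel. It sees no unshaped traffic.

Two inputs are *neighbors* if they differ in one flow, by at most $\Delta$ in $\ell_1$ norm over any $k$ consecutive intervals. This is the definition of [1] on the grid of intervals. Neighbors differ by at most $\Delta$ in each entry and by at most $n\Delta$ in total.

A shaper is $(\varepsilon,\delta)$-DP if, for every fixed network and routes, all neighbors $x,x'$ and all events $A$,

$$\Pr_x[y\in A]\le e^\varepsilon\Pr_{x'}[y\in A]+\delta .$$

We write

$$\lambda=\ln(1/\delta),\qquad \sigma_\star=\frac{\Delta\sqrt{n\lambda}}{\varepsilon}.$$

The noise unit $\sigma_\star$ is the usual Gaussian scale for one query per window. Sections 3 and 4 use the following range of parameters.

**Assumption 1.** We have $0<\varepsilon\le1$, $0<\delta\le\min(\varepsilon^2,10^{-6})$, and $n\ge C_0\lambda^2$ for a sufficiently large absolute constant $C_0$.

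### 2.3 A Reconstruction Attack

The *ladder* has two tunnels per layer, marked $+$ and $-$. The victim uses all the $+$ tunnels. One constant-rate *cover flow* starts at each tunnel and uses the opposite sign in all later layers.

We consider two queueing rules. One is max-min fair queueing. The other is FIFO, with each cover burst timed to arrive last in the interval at its first tunnel.

**Proposition 1.** There is an absolute constant $C$ with the following property. Let $k\ge2$, $\sigma\ge2$, $X\in\mathbb N$, $0<\beta\le1/2$, and $h\ge C\log_2(\sigma N/\beta)$. Suppose every tunnel of the ladder runs NetShaper with either rule. For suitable cover rates known to the adversary, it recovers any victim stream $x\in\{0,\dots,X\}^N$ exactly, with probability at least $1-\beta$.

*Proof sketch.* The adversary guesses a burst size and replays the network against the observed outputs. Whenever a tunnel's noise is negative, an error in the guess is copied with opposite sign onto that tunnel's cover flow. The cover flow then changes lanes, so errors of equal sign collect in the same lane. A wrong guess thus grows geometrically to the scale of the noise, and keeps growing until it contradicts the observations. Appendix A gives the full proof.

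**Corollary 1.** Fix $\varepsilon$, $\delta\le1/4$ and $k\ge2$. If NetShaper with either rule is $(\varepsilon,\delta)$-DP on the depth-$h$ ladder, then $\sigma\ge\Delta\,2^{\Omega(h)}$ for large $h$.

*Proof.* Measure traffic in units of $\min(\Delta,\sigma/2)$. Apply Proposition 1 to the first interval alone, with $X=1$ and $\beta=e^{-\varepsilon}/4$. Recovery and DP together would give $1-\beta\le e^\varepsilon\beta+\delta$, which is false. Hence $\max(\sigma/\Delta,2)>\beta\,2^{h/C}$. ∎

### 2.4 Key Ideas

The attack relies on Gaussian noise and particular queueing rules. Three ideas remove this reliance.

**A tunnel with little padding copies information.** Suppose that flows of total volume $u$ cross a tunnel without being withheld. The other flows then leave with volume $y-D-u$. Since $y$ is public, they carry a negated copy of $u$, blurred only by the padding.

**Copies can be copied.** Merging copies of equal sign doubles the signal in each layer. After $m$ layers, a backlog of $Q$ hides only about $2^{-m}Q$ of the original volume.

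**A route-blind shaper cannot tell which flows to withhold.** We mix the flows being copied with many identically built groups. Only their onward routes distinguish them.

### 2.5 Tools from Differential Privacy

We use post-processing, basic adaptive composition and the Gaussian mechanism [2]. We also use two other results.

**Group privacy** [3, Fact 2.2]. For inputs joined by $p$ neighboring steps, an $(\varepsilon,\delta)$-DP mechanism satisfies the DP inequality with parameters $p\varepsilon$ and $\delta(e^{p\varepsilon}-1)/(e^\varepsilon-1)$.

**Bounded noise** (Dagan and Kur [4, Theorem 1.1]). Let $\varepsilon\le1$ and $\exp(-J/(\log^2J\,\log^4\log J))\le\delta\le1/2$. Then $J$ queries of sensitivity $\Delta$ can be answered with $(\varepsilon,\delta)$-DP by adding i.i.d. noise whose magnitude is always $O(\Delta\sqrt{J\log(1/\delta)}/\varepsilon)$.

## 3 A Lower Bound for Multi-Hop Shaping

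**Proposition 2.** There is an absolute constant $c>0$ such that, under Assumption 1, every route-blind, $(P,Q)$-amortized, $(\varepsilon,\delta)$-DP shaper satisfies

$$P+2^{-m}Q\ \ge\ c\,\sigma_\star\sqrt{h-m}\qquad\text{for all integers }1\le m<h .$$

Fix $m$, and put $q=h-m$ and $d=4(h+1)2^m$. We choose random routes, turn the observed traffic into accurate answers to $nq$ queries, and show that such answers violate DP.

**Step 1: Hiding the flows.** We build *gadgets* recursively. Each flow in a gadget has a label, which is a vector $\rho\in\{\pm1\}^q$, a pair $(j,\pm)$ with $1\le j\le q$, or *idle*. A level-0 gadget has $2^q$ flows, one labelled by each $\rho$.

A level-$\ell$ gadget consists of $d$ disjoint, independently built gadgets of level $\ell-1$, or just one if $\ell=h$. It also has its own tunnels in layer $\ell$, named $(j,\pm)$ and idle.

1. A flow labelled $(j,\pm)$ or idle enters the tunnel of that name.
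2. A flow labelled $\rho$ enters tunnel $(\ell,\rho_\ell)$ if $\ell\le q$, and the idle tunnel otherwise.
3. One subgadget is chosen uniformly as the *winner*. Its flows keep their labels.
4. Every other flow is relabelled $(j,\mp)$ if it crossed $(j,\pm)$, and idle if it crossed the idle tunnel.

The network is one level-$h$ gadget $G_h$. Let $G_{\ell-1}$ be the winner inside $G_\ell$. The flows of $G_0$ are the *targets*. All flows run from site $0$ to site $h$, and the sets of flows and tunnels do not depend on the winners.

Choose any $\Lambda\ge3n\lambda\Delta/\varepsilon$. In the first interval of each window, every flow injects an independent uniform amount from $[\Lambda,2\Lambda]$. In other intervals it injects $\Lambda$. These inputs are independent of the winners.

**Lemma 1.** Let $\ell<h$. In each layer-$\ell$ tunnel of $G_\ell$ and each interval,

$$\mathbb E\sum_{f\in G_{\ell-1}}|a_f(t)-s_f(t)|\le 2Q/d .$$

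*Proof.* Condition on the inputs and on the winners at all levels other than $\ell$. This fixes which gadget is $G_\ell$, and it fixes all routes through layer $\ell$. By route-blindness, the amounts withheld in that layer are independent of the winner in $G_\ell$. Their total at the tunnel has mean at most $Q$, so the winner's share has mean at most $Q/d$. Apply this to intervals $t-1$ and $t$, and use (1). ∎

**Step 2: Reading the queries.** Let $x_{\rho,i}$ be the amount that target $\rho$ injects at the start of window $i$. Define

$$\mu_{ij}(x)=\sum_\rho\rho_j\,x_{\rho,i}\qquad(1\le i\le n,\ 1\le j\le q).$$

**Lemma 2.** From the routes and the observed traffic, one can compute estimates with

$$\mathbb E|\hat\mu_{ij}-\mu_{ij}|\le4P+9\cdot2^{-m}Q .$$

*Proof.* Fix $i$ and $j$, and consider the first interval of window $i$. For $j\le\ell\le h$, look at the layer-$\ell$ tunnel $(j,\pm)$ of $G_\ell$. Let $y_\ell^\pm$ be its output and $D_\ell^\pm$ its padding. Let $u_\ell^\pm$ be the volume that the flows of $G_{\ell-1}$ bring to it, and $u_\ell^\pm-\theta_\ell^\pm$ the volume that they send.

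Lemma 1 gives $\mathbb E|\theta_\ell^\pm|\le2Q/d$ for $\ell<h$, and (1) gives $\mathbb E|\theta_h^\pm|\le2Q$. Write $\partial v=v^+-v^-$ and $g_\ell=\partial u_\ell$.

The other flows in the tunnel send exactly

$$y_\ell^\pm-D_\ell^\pm-u_\ell^\pm+\theta_\ell^\pm$$

bytes, and they move to the opposite sign. At layer $j$ the winning flows in these tunnels are the targets, which then leave the tunnels with index $j$. At later layers the winning flows keep their index and sign. At layer $h$ there are no other flows. Therefore

$$
\begin{aligned}
g_{j+1}&=g_j-\partial y_j+\partial D_j-\partial\theta_j,\\
g_{\ell+1}&=2g_\ell-\partial y_\ell+\partial D_\ell-2\,\partial\theta_\ell\qquad(j<\ell<h),\\
\partial y_h&=g_h+\partial D_h-\partial\theta_h .
\end{aligned}
$$

The adversary solves these equations backwards, ignoring the terms it cannot see:

$$\hat g_h=\partial y_h,\qquad \hat g_\ell=\tfrac12(\hat g_{\ell+1}+\partial y_\ell)\quad(j<\ell<h),\qquad \hat\mu_{ij}=\hat g_{j+1}+\partial y_j .$$

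Let $e_\ell=\mathbb E|\hat g_\ell-g_\ell|$. Then $e_h\le2P+4Q$ and $e_\ell\le e_{\ell+1}/2+P+4Q/d$. Since $h-j\ge m$,

$$e_{j+1}\le2P+8Q/d+8\cdot2^{-m}Q .$$

The first equation gives $\mathbb E|\hat\mu_{ij}-g_j|\le e_{j+1}+2P+4Q/d$.

Finally, $g_j$ is the same signed sum as $\mu_{ij}$, taken over the targets' arrivals at layer $j$ instead of their injections. In each earlier layer the targets are winning flows in two tunnels. Lemma 1 thus gives $\mathbb E|g_j-\mu_{ij}|\le4(j-1)Q/d$.

The terms in $Q/d$ sum to $(4j+8)Q/d\le2^{-m}Q$, which proves the claim. ∎

**Step 3: Applying privacy.** Changing one target shifts $\mu$ by a rank-one matrix. The next lemma shows that hiding these shifts already requires large error. It adapts the method of Steinke and Ullman [3] and is proved in Appendix B.

**Lemma 3.** Under Assumption 1, let $M$ map arrays $(x_{\rho,i})$ with entries at least $\Lambda/2$ to $n\times q$ matrices. Suppose $M$ is $(\varepsilon,\delta)$-DP when one row $\rho$ changes by at most $\Delta$ per entry. Then, for independent uniform entries in $[\Lambda,2\Lambda]$,

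$$\frac1{nq}\sum_{i,j}\mathbb E|M(x)_{ij}-\mu_{ij}(x)|\ \ge\ \frac{3}{4096}\,\sigma_\star\sqrt q .$$

*Proof of Proposition 2.* By Lemma 2, some fixed choice of winners gives average error at most $4P+9\cdot2^{-m}Q$. Fix the resulting routes. Given the targets' array, let $M$ draw the other inputs, run the shaper and return $\hat\mu$.

Any $k$ consecutive intervals contain just one start of a window. A change of one row as in Lemma 3 therefore gives neighboring inputs, and $M$ is DP. Lemma 3 yields the claim with $c=1/12288$. ∎

The proof uses privacy and the overhead bounds only on inputs where every flow injects at least $\Lambda/2$ bytes per interval. Since $\Lambda$ can be arbitrarily large, a promise of heavy load does not avoid the bound.

## 4 Shapers for Networks of Tunnels

### 4.1 A Matching Route-Blind Shaper

The following shaper uses only padding in the early layers and only backlog in the last $m$.

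**Proposition 3.** Under Assumption 1, for each integer $0\le m\le h$ there is a route-blind, $(P,Q)$-amortized, $(\varepsilon,\delta)$-DP shaper with

$$P=O\big(\sigma_\star\sqrt{k(h-m)}\big),\qquad Q\le2^m n\,\sigma_\star .$$

It discards withheld bytes. If $m=0$ then $Q=0$, and if $m=h$ then $P=0$.

*Proof.* **First $h-m$ layers.** Forward all arrivals at once. Flows do not interact, so neighbors change at most $J=N(h-m)$ tunnel loads, each by at most $\Delta$. Take the noise of [4] for $J$ queries and parameters $(\varepsilon/2,\delta/2)$, which Assumption 1 permits. Shift it to be nonnegative, and use independent samples as padding. These layers are $(\varepsilon/2,\delta/2)$-DP with the stated $P$.

**Last $m$ layers.** Put $S=2^mn\Delta$, $b=2S/\varepsilon$ and $B=(1+\lambda)b$. A tunnel with arrival vector $a$ and total $L$ draws $Z\in[0,2B]$ with density proportional to $e^{-|Z-B|/b}$. It outputs $y=[L-Z]_+$ by sending the fraction $\phi=\min(1,y/L)$ of each flow, and discards the rest. We set $\phi=1$ if $L=0$. The expected backlog is at most $B$, and $B\le2^mn\sigma_\star$ because $n\ge16\lambda$.

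For a fixed $y\ge0$, this rule at most doubles $\ell_1$ distances. Indeed, if $L\ge L'$, then $\phi\le\phi'$ and $\phi'L'\le\phi L$, so

$$\|\phi a-\phi'a'\|_1\le\phi\|a-a'\|_1+(\phi'-\phi)L'\le\phi\|a-a'\|_1+\phi(L-L')\le2\|a-a'\|_1 .$$

Now fix two neighbors and the outputs of all layers before the $i$th of these $m$ layers. The loads in that layer are then determined by the input. Over all its tunnels and intervals, they differ by at most $S_i=2^{i-1}n\Delta$ in $\ell_1$ norm.

Such a shift changes the joint noise density by a factor of at most $e^{S_i/b}$ wherever both densities are positive. Within distance $S_i\le b/2$ of an endpoint, the density of $Z$ is at most $\delta/b$. The mass outside the common support is therefore at most $\delta S_i/b$.

The layer thus costs $(S_i/b,\ \delta S_i/b)$. Since $\sum_iS_i/b\le\varepsilon/2$, composition completes the proof. ∎

Let $P^*(Q)$ be the infimum of $P$ over route-blind, $(P,Q)$-amortized, $(\varepsilon,\delta)$-DP shapers.

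**Corollary 2.** Under Assumption 1, for fixed $k$ and integers $w\ge0$,

$$
P^*(2^w\sigma_\star)=
\begin{cases}
\Theta\big(\sigma_\star\sqrt{h-w}\big)&\text{if } w\le h-\lceil\log_2n\rceil-C_1,\\[2pt]
0&\text{if } w\ge h+\lceil\log_2n\rceil,
\end{cases}
$$

where $C_1$ is an absolute constant.

*Proof.* Choose an integer $m_0\ge1$ with $2^{-m_0}\le c/2$, and let $C_1=2m_0$. In the first case, Proposition 2 with $m=w+m_0$ gives $P\ge(c/2)\sigma_\star\sqrt{(h-w)/2}$. For the upper bound, use Proposition 3 with $m=\max(0,w-\lceil\log_2n\rceil)$, for which $h-m\le2(h-w)$. In the second case, use Proposition 3 with $m=h$. ∎

**Interpretation.** On one hop, a backlog of $2n\sigma_\star$ removes all padding. In a deep network, each doubling of the backlog removes only one hop from the composition bound. When $h\gg\log n$, even a backlog of $2^{0.99h}\sigma_\star$ saves only a constant factor in padding over a shaper that never withholds a byte.

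### 4.2 Shaping with Known Routes

The exponential cost comes from withholding the wrong flows. A shaper that knows the routes can divide its backlog among flows so that no flow's influence builds up.

**Proposition 4.** Under Assumption 1, consider a depth-$h$ network with $E$ tunnels and $K$ flows. There is a shaper that never pads, never discards, and delays each byte by at most one extra interval per hop. Its backlog is at most

$$Q=O\left(\kappa\,\frac{n\Delta}{\varepsilon}\sqrt{N\lambda\ln(EN/\delta)}\right).$$

It is defined, and is $(\varepsilon,\delta)$-DP, on inputs where every flow injects at least $hQ$ bytes per interval. One can take

- $\kappa=\min(2^h,\sqrt{hK})$ with a route-blind shaper, or
- $\kappa=\sqrt{2h}$ with a shaper that knows the routes.

*Proof sketch.* Each tunnel withholds a random total and divides it among its flows according to fixed weights. With the outputs held fixed, each layer acts on input changes as a weighted orthogonal projection. This bounds the weighted average of the flows' squared sensitivities by $h$. A fixed-point argument gives weights for which each is below $2h$. Appendix C gives the full proof.

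The networks of §3 with $m=h-1$ have $\ln E=O(h^2)$. On these networks, with busy flows and no padding, knowing the routes makes the backlog polynomial in $h$. Every route-blind shaper needs $\Omega(2^h\sigma_\star)$ on some choice of routes.

### 4.3 Limitations

Proposition 2 uses $2^qd^{h-1}=2^{O(h(m+\log h))}$ flows. It rules out guarantees that hold regardless of the number of flows, and does not rule out backlog proportional to the load. Many flows are necessary for the exponential bound on busy inputs, as the $\sqrt{hK}$ term in Proposition 4 shows. Proposition 1 uses only $2h+1$ flows, but assumes known cross traffic.

The shaper of Proposition 3 loses data when $m>0$. We do not know whether a lossless shaper attains the same tradeoff on all inputs. The weights in Proposition 4 come from an existence proof. We have not optimized constants or tested the attack on the NetShaper prototype.

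## 5 Related Work

**Private traffic shaping.** The closest work is NetShaper [1], whose mechanism and neighboring definition we use. Our results neither rely on nor contradict its single-tunnel analysis. Xiong et al. [5] study privacy, padding and delay for one link under event-level DP. TARANET [6] protects multi-hop paths by shaping flows to constant rates. The anonymity trilemma [7] bounds the bandwidth and latency needed to hide who communicates. In our setting the routes are public and the volumes are secret.

**Composition of oblivious algorithms.** Chan et al. [8] use buffers driven by noisy counts to make memory accesses DP. Zhou et al. [9] show that such algorithms need not compose, because one stage can map neighboring inputs to outputs that are not neighbors. They define a stronger notion that does compose; see also [10]. That obstacle underlies our results. We show that it allows exact reconstruction in networks of NetShaper tunnels, and we determine its cost over all amortized route-blind shapers.

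**Shared queues.** It is well known that flows leak through a shared scheduler to an adversary who measures its own delays [11, 12]. Our adversary sees only shaped totals. Route-blindness resembles the *historic* policies of adversarial queueing theory [13]. The ladder's repeated refinement of earlier noise is analogous to Schalkwijk–Kailath feedback coding [14].

**Tools.** Lemma 3 follows the fingerprinting approach [15], with the inner-product test and group privacy argument of [3]. We normalize the test to handle rank-one shifts. Applied directly to tunnel outputs, such bounds constrain only $P+Q$. Lemma 2 supplies the factor $2^{-m}$ that separates the two resources. Our upper bounds use bounded noise [4] and truncated Laplace noise [16]. The reweighting in Appendix C is in the spirit of Lewis weights [17].

## 6 Conclusion

Padding and backlog can replace each other in one private tunnel, but they behave differently along a route. Dummy bytes disappear at the next site, whereas withheld bytes change what later tunnels receive. For amortized route-blind shapers, the cost of relying on padding grows as $\sqrt h$ and the cost of relying on backlog grows as $2^h$. A multi-node design must therefore pad at the composition rate, use downstream route information, or let its backlog grow with the traffic or exponentially with depth.

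## A Proof of the Reconstruction Attack

We prove Proposition 1 for any number $N\ge1$ of intervals. Put $B=\sigma\sqrt{2\ln(8hN/\beta)}$. The two cover flows that start in layer $\ell$ each inject $c_\ell=X+2\ell B$ bytes per interval.

**Two likely events.** With probability at least $1-\beta/2$, all $2hN$ noise draws have magnitude at most $B$.

Call a layer $\ell<h$ *good* for an interval if both of its draws are at most $-\sigma/2$. Layers are good independently, with probability above $0.09$. By Hoeffding's inequality, every interval has at least $(h-1)/20$ good layers, except with probability $Ne^{-0.0032(h-1)}$. For large enough $C$, this probability is at most $\beta/2$, and

$$(h-1)/20\ \ge\ \lceil\log_2\sigma\rceil+8B/\sigma+1. \tag{2}$$

Assume that both events hold.

**The dynamics.** Every queue holds at least $c_\ell\ge B$ bytes, so $y=L+z$ and the tunnel withholds $[-z]_+\le B$ bytes. We claim, by induction over layers and intervals, that these all belong to the newest burst of the local cover flow.

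Under FIFO, that burst is last in the queue and has size at least $B$. Under fair queueing, every other flow has at most $c_\ell-B$ bytes present: the victim has at most $X$, and an earlier cover flow has at most $c_{\ell-1}+B$. The local flow has at least $c_\ell$ bytes, so all other flows are served in full. Under both rules, the withheld bytes leave in the next interval, before they expire.

Let $u_\ell^\pm(t)$ be the arrivals other than the local cover flow, and let $r_\ell^\pm(t)$ be the amount withheld. Then $u_1^+(t)=x(t)$, $u_1^-(t)=0$, and

$$
\begin{aligned}
L_\ell^\pm(t)&=u_\ell^\pm(t)+c_\ell+r_\ell^\pm(t-1),\\
r_\ell^\pm(t)&=[L_\ell^\pm(t)-y_\ell^\pm(t)]_+,\\
u_{\ell+1}^\pm(t)&=u_\ell^\pm(t)+c_\ell+r_\ell^\mp(t-1)-r_\ell^\mp(t).
\end{aligned}\tag{3}
$$

**The decoder.** Suppose the adversary has recovered $x(1),\dots,x(t-1)$. By (3), it knows every $r_\ell^\pm(t-1)$. For each guess $\xi\in\{0,\dots,X\}$, it evaluates (3) with $\xi$ in place of $x(t)$. It accepts the guess if both computed queue lengths in layer $h$ are within $B$ of the observed outputs. The true value is accepted.

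For a wrong guess, let $v_\ell^\pm$ be the computed value of $u_\ell^\pm(t)$ minus the true one. Define $\psi_z(v)=[v-z]_+-[-z]_+$. Then $v_1^+=\xi-x(t)$, $v_1^-=0$, and

$$v_{\ell+1}^\pm=v_\ell^\pm-\psi_{z_\ell^\mp}(v_\ell^\mp).$$

We have $v\,\psi_z(v)\ge0$ and $|\psi_z(v)|\ge\min(|v|,[-z]_+)$. By induction, $v_\ell^+$ has the sign of $\xi-x(t)$, and $v_\ell^-$ is zero or has the opposite sign. The two terms in each update therefore never cancel.

It follows that $V_\ell=|v_\ell^+|+|v_\ell^-|$ is nondecreasing, starts at $V_1\ge1$, and at every good layer satisfies

$$V_{\ell+1}\ge V_\ell+\min(V_\ell,\sigma/2).$$

It reaches $\sigma/2$ within $\lceil\log_2\sigma\rceil$ good layers, and then gains at least $\sigma/2$ per good layer. By (2), $V_h>4B$.

Some computed queue length in layer $h$ is thus wrong by more than $2B$, and so is more than $B$ from the output. The guess is rejected. Induction on $t$ completes the proof. ∎

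## B Proof of Lemma 3

Let $F=M(x)-\mu(x)$, and let $\alpha$ be the average of $\mathbb E|F_{ij}|$, which we may assume is finite. Put

$$p=\lfloor\lambda/(4\varepsilon)\rfloor,\qquad\gamma=p\Delta,\qquad b=\max(16\alpha,\gamma).$$

Assumption 1 gives $\lambda>12$, $p\ge3\lambda/(16\varepsilon)$ and $n>256\lambda$. Also $\Lambda\ge10n\gamma$.

Let $\varphi$ clip each entry of a matrix to $[-2b,2b]$. Draw $s\in\{\pm1\}^n$ and $\rho\in\{\pm1\}^q$ uniformly, independently of each other and of everything else. Say that a matrix $A$ *passes* if

$$s^\top\varphi(A)\rho>\sqrt\lambda\,\|\varphi(A)\rho\|_2 .$$

**The shifted error rarely passes.** By Hoeffding's inequality over $s$, the matrix $F$ passes with probability at most $e^{-\lambda/2}$.

Obtain $x'$ by adding $\gamma s$ to row $\rho$ of $x$. This takes $p$ neighboring steps within the domain of $M$. Apply group privacy for each fixed $(x,s,\rho)$ and average. Since $1/\varepsilon\le e^{\lambda/2}$,

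$$\Pr[M(x')-\mu(x)\text{ passes}]\le e^{\lambda/4}e^{-\lambda/2}+\delta e^{\lambda/4}/\varepsilon\le2e^{-\lambda/4}<0.1 .$$

We have $M(x')-\mu(x)=\big(M(x')-\mu(x')\big)+\gamma s\rho^\top$. Given $(s,\rho)$, the laws of $x$ and $x'$ are within total variation distance $n\gamma/\Lambda\le0.1$. Hence $F'=F+\gamma s\rho^\top$ satisfies

$$\Pr[F'\text{ passes}]<0.2. \tag{4}$$

**A small error would pass often.** Consider three events:

1. At least half the entries of $F$ have magnitude at most $b$.
2. $\|\varphi(F)\rho\|_2\le4b\sqrt{nq}$.
3. $s^\top\varphi(F)\rho\ge0$.

By Markov's inequality, the first fails with probability at most $2\alpha/b\le1/8$. The second fails with probability at most $1/4$, because $\mathbb E\|\varphi(F)\rho\|_2^2\le4b^2nq$. Given $(F,\rho)$, the third holds with probability at least $1/2$. All three therefore hold with probability at least $5/16$.

Each term $s_i\rho_j\big(\varphi(F')_{ij}-\varphi(F)_{ij}\big)$ is nonnegative. It equals $\gamma$ when $|F_{ij}|\le b$, since $\gamma\le b$. On the three events, then,

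$$s^\top\varphi(F')\rho\ge\frac{\gamma nq}{2},\qquad \|\varphi(F')\rho\|_2\le4b\sqrt{nq}+\gamma q\sqrt n .$$

Since $5/16>0.2$, inequality (4) forces

$$\frac{\gamma nq}{2}\le\sqrt\lambda\,\big(4b\sqrt{nq}+\gamma q\sqrt n\big).$$

As $\gamma q\sqrt{\lambda n}\le\gamma nq/4$, we get $b\ge(\gamma/16)\sqrt{nq/\lambda}>\gamma$. Thus $b=16\alpha$, and

$$\alpha\ge\frac{\gamma}{256}\sqrt{\frac{nq}{\lambda}}\ge\frac{3}{4096}\,\sigma_\star\sqrt q .\qquad∎$$

## C Proof of Proposition 4

**The shaper.** Give the flows positive weights $\omega_f$ that sum to one. Write $f\in e$ if flow $f$ uses tunnel $e$, and put $\omega(e)=\sum_{f\in e}\omega_f$. Tunnels with no flows stay silent.

In interval $t$, tunnel $e$ draws $Z_e(t)\in[0,Q]$. It withholds the newest $\omega_fZ_e(t)/\omega(e)$ bytes of each of its flows and sends everything else. Each earlier hop reduces a flow's arrivals by at most $Q$, so at least $hQ-(h-1)Q=Q$ of its bytes arrive per interval. The rule is therefore feasible, and withheld bytes leave in the next interval.

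**Reduction to additive noise.** Let $X_f(t)$ be the cumulative input of flow $f$. The cumulative output of tunnel $e$ is

$$Y_e(t)=\sum_{f\in e}\Big(X_f(t)-\sum_{e'}\frac{\omega_f}{\omega(e')}Z_{e'}(t)\Big),$$

where $e'$ ranges over the route of $f$ up to and including $e$. This is a fixed linear function $Y(X,Z)$ of the values at time $t$.

Define a linear map $Z^*(X)$ by starting from $v=X$ and processing the layers in order. At each tunnel $e$, set

$$Z_e^*=\sum_{f\in e}v_f,\qquad\text{then}\qquad v_f\leftarrow v_f-\frac{\omega_f}{\omega(e)}Z^*_e\quad(f\in e).$$

Write $\Pi_\ell$ for the update of $v$ in layer $\ell$. By construction $Y(X,Z^*(X))=0$, so $Y(X,Z)=Y(0,Z-Z^*(X))$. The observed traffic is therefore a post-processing of the vectors $Z(t)-Z^*(X(t))$.

Let $\mathbf 1_f$ be the unit vector of flow $f$, and let $c_f=\sum_eZ^*_e(\mathbf 1_f)^2$. Suppose that $c_f\le\kappa^2$ for all $f$. Neighbors change each $X_f(t)$ by at most $n\Delta$, so $(Z^*(X(t)))_{t\le N}$ has $\ell_2$ sensitivity at most $\kappa n\Delta\sqrt N$.

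Independent Gaussians of standard deviation $\sigma'=O(\kappa n\Delta\sqrt{N\lambda}/\varepsilon)$ thus give $(\varepsilon,\delta/2)$-DP. Center them at $Q/2=\sigma'\sqrt{2\ln(16EN/\delta)}$ and clip them to $[0,Q]$. Any clipping occurs with total probability at most $\delta/8$, which adds at most $(1+e^\varepsilon)\delta/8<\delta/2$ to the failure probability. It remains to bound $c_f$.

**Route-blind weights.** Take equal weights, and start from $v=\mathbf 1_f$. Each $\Pi_\ell$ at most doubles the $\ell_1$ norm, so layer $\ell$ contributes at most $4^{\ell-1}$ to $c_f$. Each $\Pi_\ell$ is also a Euclidean orthogonal projection, so $\|v\|_2\le1$ throughout. By Cauchy–Schwarz, each layer contributes at most $K$. Hence $c_f\le\min(4^h,hK)$.

**Weights for known routes.** Use the inner product $\langle a,b\rangle=\sum_fa_fb_f/\omega_f$. Let $\omega|_e$ be the vector $\omega$ with entries outside $e$ set to zero. Then

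$$\langle v,\omega|_e\rangle=\sum_{f\in e}v_f,\qquad\langle\omega|_e,\omega|_e\rangle=\omega(e).$$

The tunnels of a layer carry disjoint sets of flows, so $\Pi_\ell$ is an orthogonal projection for this inner product. For $e$ in layer $\ell$, the functional $Z_e^*(X)=\langle\Pi_{\ell-1}\cdots\Pi_1X,\ \omega|_e\rangle$ therefore has squared norm at most $\omega(e)$.

Evaluate this functional on the orthonormal basis $\{\sqrt{\omega_f}\,\mathbf 1_f\}$ and sum over tunnels. This gives

$$\sum_f\omega_fc_f(\omega)\le\sum_e\omega(e)\le h. \tag{5}$$

Now define

$$\Phi(\omega)_f=\frac{\omega_fc_f(\omega)}{2h}+\frac1K\Big(1-\sum_g\frac{\omega_gc_g(\omega)}{2h}\Big).$$

By (5), the second term is at least $1/(2K)$. So $\Phi$ is a continuous map of the compact convex set $\{\omega:\sum_f\omega_f=1,\ \omega_f\ge1/(2K)\}$ into itself, and Brouwer's theorem gives a fixed point. At that point $\omega_f>\omega_fc_f/(2h)$, so $c_f<2h$ for every flow. ∎
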